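# Exact Logarithmic Regret for Proper Losses: A Trace Formula and a Single Forecaster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichtl, Guzmán and Mehta proposed looking for one forecaster that attains the optimal regret of every proper loss whose minimax regret is logarithmic. We determine how far this goal can be met. For a proper loss on $d$ outcomes with convex representation $\psi$, let $c=\frac12\operatorname{ess\,sup}_p\operatorname{tr}\big(\nabla^2\psi(p)(\operatorname{diag}p-pp^\top)\big)$. The minimax regret is $O(\log T)$ exactly when $c$ is finite, which is exactly when the loss is mixable, and it is then at least $(c-o(1))\log T$. We give a forecaster that knows neither the loss nor the horizon and has regret $(c+o(1))\log T$ for every mixable loss satisfying a uniform version of strict properness. This class contains all strictly proper Lipschitz losses and all $\alpha$-Tsallis losses with $\alpha\in[1,2]$, including log loss. Without strictness, the same forecaster is asymptotically within a factor $d-1$ of optimal, and every forecaster loses a factor $\Omega(d)$ on some loss. We also obtain the exact asymptotic calibeating rate, simultaneously for all losses in the class.

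## 1 Introduction

Suppose that a forecaster announces probabilities for a sequence of outcomes from $[d]$ and is compared with the best constant forecast in hindsight. Under log loss the minimax regret is asymptotic to $\frac{d-1}{2}\log T$. Under squared loss it is asymptotic to $\frac{d-1}{d}\log T$. The classical strategies behind these two results are different, and each is tailored to its loss.

A forecaster often does not know which loss its users care about. In their work on calibeating, Fichtl et al. (2026) therefore set the goal of a single prediction sequence that is optimal for each proper loss with $O(\log T)$ minimax regret. They proved logarithmic upper bounds for Lipschitz and Tsallis losses. Frongillo et al. (2026b) later gave a forecaster within a factor $O(d\log T)$ of optimal for every proper loss, and left exact optimality open. In the logarithmic regime this factor grows as fast as the regret itself. So three questions remain: which losses have logarithmic regret, what is their optimal regret, and can one forecaster attain it?

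Our answers use the quantity
$$c(\ell)=\tfrac12\operatorname*{ess\,sup}_{p\in\Delta_d}\operatorname{tr}\Big(\nabla^2\psi(p)\,\big(\operatorname{diag}p-pp^\top\big)\Big),\tag{1}$$
where $\psi$ is the negative Bayes risk of $\ell$. The contributions are as follows.

- **Which losses.** The minimax regret is $O(\log T)$ if and only if $c(\ell)<\infty$, or equivalently if and only if $\ell$ is mixable. It is then at least $(c(\ell)-o(1))\log T$ (Corollary 1).
- **One exactly optimal forecaster.** A single randomized, horizon-free forecaster has regret $(c(\ell)+o(1))\log T$ for every mixable loss that is *uniformly strict* (Theorem 1). For these losses, knowing the loss does not improve even the leading constant. For Tsallis and spherical losses the forecaster is within an additive $O(\log\log T)$ of the minimax regret.
- **Strictness is needed.** On all mixable losses the forecaster is asymptotically within a factor $d-1$ of optimal. Every forecaster loses a factor $\Omega(d)$ on some fixed Lipschitz proper loss (Theorem 3).
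- **A new algorithm is needed.** Follow The Leader (FTL), the regularized version of Fichtl et al., and Dirichlet sampling each lose a factor $\Omega(d)$ even on a *strictly* proper Lipschitz loss (Corollary 3).
- **Calibeating.** Against a forecaster that uses $m$ values, the optimal calibeating rate is $(c(\ell)+o(1))\,m\log(T/m)$. One procedure attains it for all uniformly strict losses (Theorem 4).

The main idea is to make use of negative regret. Fichtl et al. proved a regret equality containing negative Bregman terms, and suggested that such terms might yield sharper bounds. Our forecaster creates negative terms on purpose: with small probability, it overweights a recent block of outcomes. Under every proper loss this earns a generalized variance. We show that these earnings pay for any attempt by the adversary to exceed the rate (1).

Section 2 gives the setting and Section 3 discusses earlier work. Section 4 presents the forecaster and its regret equality. The regret bounds are in Section 5 and the calibeating result is in Section 6. Section 7 proves the main lemma, and Section 8 concludes. The remaining proofs are in the appendix.

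## 2 Problem Setup

**Proper losses.** Let $d\ge2$ and let $\ell:\Delta_d\times[d]\to[0,\infty]$ be measurable. Write $\ell(p,q)=\mathbb E_{Y\sim q}\,\ell(p,Y)$. The loss is *proper* if $\ell(q,q)\le\ell(p,q)$ for all $p,q$, and *strictly proper* if equality forces $p=q$. All losses below are proper and normalized so that $\ell(\mathbf e_j,j)=0$.

We assume that the convex function $\psi(p)=-\ell(p,p)$ is finite and continuous on $\Delta_d$. Continuity only excludes losses with linear regret. Indeed, a convex function on a simplex is upper semicontinuous. At a discontinuity $q$, every finite expected loss vector is therefore worse than $\ell(q,q)$ under $q$ by a fixed margin.

**Regret.** In round $t$, a forecaster $\mathcal A$ draws $p_t\in\Delta_d$ and then sees $y_t\in[d]$. Define
$$\mathcal R_T(\mathcal A,\ell)=\max_{y_1,\dots,y_T}\Big\{\mathbb E\sum_{t=1}^T\ell(p_t,y_t)-\min_p\sum_{t=1}^T\ell(p,y_t)\Big\},\qquad V_T(\ell)=\inf_{\mathcal A}\mathcal R_T(\mathcal A,\ell).$$
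The forecaster in the infimum may know $\ell$ and $T$. Our own forecaster uses fresh randomness in each round, so its bounds also hold in expectation against an adaptive adversary.

**Convex representation.** For $x\in\mathbb R^d_+$ let $|x|=\sum_jx_j$ and
$$\Psi(x)=|x|\,\psi(x/|x|)=-\min_p\sum_jx_j\ell(p,j),\qquad\Psi(0)=0.$$
This function is convex, continuous, positively homogeneous and nonincreasing in each coordinate. For $x>0$, write $\ell(x,j)$ for $\ell(x/|x|,j)$. Properness says that $-\ell(x,\cdot)$ is a subgradient of $\Psi$ at $x$ (Gneiting and Raftery, 2007). The resulting Bregman divergence is
$$D_\Psi(x',x)=|x'|\,D_\psi\big(x'/|x'|,\,x/|x|\big),\qquad D_\psi(q,p)=\ell(p,q)-\ell(q,q).$$

**Curvature.** If $\ell$ is not locally Lipschitz on the interior of $\Delta_d$, set $c(\ell)=\infty$. Otherwise $\nabla^2\Psi$ exists almost everywhere, and we set
$$a_j(x)=\tfrac12x_j\,\partial_{jj}\Psi(x)\ge0,\qquad c(\ell)=\operatorname*{ess\,sup}_x\sum_ja_j(x).$$
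Each $a_j(x)$ depends only on $x/|x|$. The definition agrees with (1), since $\partial_{jj}\Psi(p)=(\mathbf e_j-p)^\top\nabla^2\psi(p)(\mathbf e_j-p)$.

Log loss has $\Psi_{\log}(x)=\sum_jx_j\log(x_j/|x|)$. We call $\ell$ *mixable* if $\Psi_{\log}-\beta\Psi$ is convex for some $\beta>0$. This is the criterion of van Erven et al. (2012), which Frongillo et al. (2026b) also adopt as the definition.

**Proposition 1.** *A loss is mixable if and only if $c=c(\ell)<\infty$. In that case, whenever $x>0$ and $x+z>0$:*

1. $\ell(x,j)\le2c\log(|x|/x_j)$;
2. $D_\Psi(x+z,x)\le2c\sum_iz_i^2/x_i$;
3. $D_\Psi(x+\mathbf e_j,x)\le c\min\{1/x_j-1/|x|,\ 2\log(1+1/x_j)\}$.

*Proof.* If $\ell$ is mixable, then $\Psi$ is convex and locally semiconcave, so its gradient is locally Lipschitz. Comparing Hessians gives $c\le(d-1)/(2\beta)$.

Conversely, let $c<\infty$ and $X=\operatorname{diag}(\sqrt x)$. Almost everywhere, $X\nabla^2\Psi(x)X$ is positive semidefinite and has trace at most $2c$. By homogeneity it annihilates $\sqrt x$. It is therefore at most
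$$2c\big(I-\sqrt x\sqrt x^\top/|x|\big)=2c\,X\nabla^2\Psi_{\log}(x)X.$$
So $\Phi=2c\Psi_{\log}-\Psi$ is convex. Being homogeneous, it is subadditive, and $\partial_j\Phi(x)\le\Phi(x+\mathbf e_j)-\Phi(x)\le\Phi(\mathbf e_j)=0$. This is item 1.

Convexity of $\Phi$ also gives $D_\Psi\le2cD_{\Psi_{\log}}$. Items 2 and 3 follow from
$$D_{\Psi_{\log}}(x+z,x)\le\sum_i\Big[(x_i+z_i)\log\Big(1+\frac{z_i}{x_i}\Big)-z_i\Big],$$
$$D_{\Psi_{\log}}(x+\mathbf e_j,x)=\int_0^1(1-r)\Big(\frac1{x_j+r}-\frac1{|x|+r}\Big)dr.\qquad\square$$

If $c=0$, then the loss vanishes on the interior and there is nothing to prove. We ignore this case from now on.

**Uniform strictness.** Let $\ell$ be mixable and $\eta\in(0,1]$. Let $\delta_\ell(\eta)$ be the largest $\delta\in[0,1]$ such that, for almost every $p$, every $q\in\Delta_d$ and every $j$,
$$a_j(p)\ge\eta c\ \text{ and }\ q_j\ge(1+\eta)p_j\quad\Longrightarrow\quad D_\psi(q,p)\ge\delta c\,q_j.\tag{2}$$
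This modulus is nondecreasing in $\eta$. We call $\ell$ *uniformly strict* if $\delta_\ell(\eta)>0$ for all $\eta$.

In words, wherever the loss is curved in outcome $j$, underpredicting $j$ by a constant factor costs a constant per occurrence of $j$. For $p$ in a compact subset of the interior, strict properness already implies this. So the only additional requirement is at the boundary. The Hessian need not be continuous or bounded below.

**Proposition 2.** *The following losses are uniformly strict.*

1. *Every strictly proper Lipschitz loss. If also $D_\psi(q,p)=\Omega(\|q-p\|^2)$, then $\delta_\ell(\eta)=\Omega(\eta^4)$.*
2. *Every mixable loss plus any positive multiple of log loss.*
3. *The unscaled $\alpha$-Tsallis losses, given by $\psi(p)=(\sum_jp_j^\alpha-1)/(\alpha-1)$ for $\alpha\in[1,2]$, where $\alpha=1$ means log loss. Here $\delta_\ell(\eta)\ge\eta^3/8$.*

## 3 Background and Related work

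**Exact rates for a known loss.** The constant $(d-1)/2$ for log loss is classical (Krichevsky and Trofimov, 1981; Xie and Barron, 2000). Squared-loss games were solved by Takimoto and Warmuth (2000) and Koolen et al. (2014). For binary outcomes and a known smooth loss, sharp logarithmic bounds in terms of the mixability constant go back to Yamanishi (1998).

Van Erven et al. (2012) showed that mixability is governed by the largest *eigenvalue* of the Hessian of $\psi$ relative to that of log loss. Formula (1) uses the *trace* of the same matrix. The two agree when $d=2$ and can otherwise differ by a factor $d-1$. We are not aware of an earlier proof of (1) for general multiclass losses, even when the loss is known.

**U-calibration.** Kleinberg et al. (2023) introduced the problem of low regret for all bounded proper losses at once. Luo et al. (2024) found its worst-case rate and showed that FTL has logarithmic regret on Lipschitz losses. Fichtl et al. (2026) proved the bound $O(d+d^{2-\alpha}\log T)$ for Tsallis losses and asked for a matching lower bound. Frongillo et al. (2026a) and Dewasurendra (2026) combined $\sqrt T$ regret for bounded losses with logarithmic regret for smooth ones.

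The closest work is Frongillo et al. (2026b), which samples the forecast from a Dirichlet posterior. Besides the general $O(d\log T)$ factor, it proves regret $O(d\log T/\beta)$ for $\beta$-mixable losses, which is tight for the worst loss in that class. For quadratic $\psi$ it obtains the rate $c(\ell)\log T$ up to constant factors. It also shows a factor-$d$ gap for its own algorithm, on a loss with polynomial regret. Our Theorem 3 applies to all algorithms.

Chernov and Vovk (2009) handle any finite family of mixable losses at constant extra cost. For the class of all mixable losses and general experts, Liu et al. (2026) show that the cost is of order $T^{1/3}$. Generic aggregation of loss-specific strategies therefore does not give our result.

**Calibeating.** Calibeating is due to Foster and Hart (2023). Chen et al. (2026) and Fichtl et al. (2026) reduced it to regret minimization, and Chen et al. also proved the converse reduction. Foster and Hart (2026) calibeat for all Lipschitz proper losses at once. Section 6 applies these reductions.

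**Techniques.** Analyzing a perturbed leader through a smoothed potential follows Abernethy et al. (2014). Dyadic blocks are standard in adaptive regret (Daniely et al., 2015). The generalized variance is that of Gupta et al. (2022), which Fichtl et al. brought into regret analysis. Our lower bound extends the Bayesian argument for squared loss (see Abernethy et al., 2009).

## 4 Analysis framework

### 4.1 The forecaster

We first explain the difficulty informally. When the count vector is $N$, an occurrence of $j$ adds about $a_j(N)/N_j$ to the regret of FTL. If outcomes keep arriving at their running frequencies $N_j/t$, this averages to $\sum_ja_j/t\le c/t$. But the adversary can supply each outcome in a burst, timed for when its own $a_j$ is large. The forecaster must profit from such bursts without knowing the loss.

Time is split into epochs $\nu=1,2,\dots$. Let $N$ be the vector of outcome counts at the start of epoch $\nu$. The epoch ends as soon as some outcome $j$ has occurred $\max\{N_j,1\}$ times within it. Its parameters are
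$$L=\nu+d,\qquad\varepsilon=L^{-4},\qquad\Lambda=L^{20},\qquad b=N+\varepsilon\mathbf 1,\qquad\sigma_j=\tfrac12\sqrt{\varepsilon b_j}\le b_j/2.$$
Number the rounds of the epoch $s=1,2,\dots$. Let $x_s$ be $b$ plus the counts of its first $s$ outcomes.

> **Forecaster $\mathcal A^\star$.** In round $s$ of the epoch, draw the following independently.
>
> 1. A weight $\kappa$, equal to $2$ with probability $\varepsilon/2$, to $\Lambda$ with probability $\varepsilon/\Lambda$, and to $1$ otherwise.
> 2. A level $k$, uniform on $\{0,\dots,L-1\}$.
> 3. Noise $Z_j=\sigma_j\xi_j$, where the $\xi_j$ are independent with density $\varphi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$.
>
> Let $u=2^k\lfloor(s-1)/2^k\rfloor$ and $w_s=x_u+\kappa(x_{s-1}-x_u)$. Predict $(w_s+Z)/|w_s+Z|$.

So $\mathcal A^\star$ usually plays a slightly perturbed leader. Occasionally it counts each outcome of the current dyadic block $\kappa$ times.

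Fix a horizon $T\ge3$. Let $n$ be the number of rounds of the epoch that are played by time $T$. Then $n\le|N|+1$, so by induction $n\le2^{\nu-1}$ and $|x_n|\le2^\nu$. Each outcome ends at most $1+\log_2T$ epochs. Hence every epoch has
$$L\le\bar L:=2d+1+d\log_2T.$$

### 4.2 A regret equality

Fix an epoch and let $F(x)=\mathbb E\,\Psi(x+Z)$ for $x\ge b$. This function is convex, and it is $C^2$ because $\varphi$ is $C^1$ on $\mathbb R$. It satisfies $D_F(x',x)=\mathbb E\,D_\Psi(x'+Z,x+Z)$, and
$$\partial_jF(x)=-\mathbb E\,\ell(x+Z,j),\qquad\partial_{jj}F(x)=\frac1{\sigma_j}\,\mathbb E\Big[\ell(x+Z,j)\frac{\varphi'(\xi_j)}{\varphi(\xi_j)}\Big].\tag{3}$$

The *blocks of level $k$* are the nonempty sets of rounds $(i2^k,(i+1)2^k]\cap(0,n]$. Blocks of different levels are regarded as distinct. They form a tree with $L$ levels, in which each node has at most two children. Its root is the whole epoch and its leaves are single rounds.

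For a block $I=(u,u']$ with count vector $v=x_{u'}-x_u$, define
$$\begin{aligned}G_\kappa(I)&=\tfrac1\kappa F(x_u+\kappa v)+\big(1-\tfrac1\kappa\big)F(x_u)-F(x_{u'})\\&=\tfrac1\kappa D_F(x_u+\kappa v,\,x_{u'})+\big(1-\tfrac1\kappa\big)D_F(x_u,x_{u'})\ \ge0.\end{aligned}\tag{4}$$
This is the generalized variance of a two-point random vector with mean $x_{u'}$. The *gain* of the epoch is
$$\Gamma=\frac{\varepsilon}{2L}\sum_IG_2(I)+\frac{\varepsilon}{\Lambda L}\sum_IG_\Lambda(I),$$
where the sums run over the blocks of all levels.

Let $N'$ be the count vector after round $n$, and put $R_\nu=\sum_s\mathbb E\,\ell(p_s,y_s)+\Psi(N')-\Psi(N)$. The regret on the whole sequence is $\sum_\nu R_\nu$.

**Lemma 1.** *For every proper loss,*
$$\begin{aligned}R_\nu={}&F(x_0)-\Psi(N)+\Psi(N')-F(x_n)&&\text{(smoothing)}\\&+\sum_{s=1}^n\mathbb E_{\kappa,k}\Big[\tfrac1\kappa D_F(w_s+\kappa\mathbf e_{y_s},w_s)\Big]&&\text{(stability)}\\&-\Gamma&&\text{(gain)}.\end{aligned}$$

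*Proof.* By linearity of expectation, we may fix the same $(\kappa,k)$ for all rounds and average at the end. By (3), the expected loss in round $s$ is
$$\tfrac1\kappa\big[F(w_s)-F(w_s+\kappa\mathbf e_{y_s})\big]+\tfrac1\kappa D_F(w_s+\kappa\mathbf e_{y_s},w_s).$$
Over a block $I=(u,u']$ of level $k$, the first term telescopes to
$$\tfrac1\kappa\big[F(x_u)-F(x_u+\kappa v)\big]=F(x_u)-F(x_{u'})-G_\kappa(I).$$
Sum over the blocks of level $k$ and average, noting that $G_1=0$. $\square$

## 5 Regret bounds

In Sections 5.1, 5.2 and 7, $O(\cdot)$ hides only absolute constants. Rescaling $\ell$ does not change $\mathcal A^\star$ or $\delta_\ell$, so the proofs for mixable losses assume $c=1$.

### 5.1 Warmup: all mixable losses

**Lemma 2.** *Let $c=1$. On every sequence, the regret of $\mathcal A^\star$ is at most*
$$\sum_\nu\Big[\sum_sD_F(x_s,x_{s-1})-\Gamma\Big]+O(d).$$
*Suppose that round $s$ of an epoch is round $t$ overall, and that its outcome $j$ has occurred $m$ times before. Then $D_F(x_s,x_{s-1})\le2/b_j$, and*
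$$D_F(x_s,x_{s-1})\le\begin{cases}2\log(1+2L^4)&\text{if }m=0,\\1/m+1/m^2-1/t&\text{if }m\ge1.\end{cases}\tag{5}$$

*Proof.* We use Proposition 1 throughout. Since $\Psi$ is nonincreasing and $\mathbb EZ=0$,
$$F(x_0)-\Psi(N)\le\mathbb E\,D_\Psi(b+Z,b)\le d\varepsilon/2.$$
Since $F\ge\Psi$ by Jensen's inequality,
$$\Psi(N')-F(x_n)\le\int_0^\varepsilon\sum_j\ell(N'+r\mathbf 1,j)\,dr\le2d\int_0^\varepsilon\log(2^\nu/r)\,dr=O(d/L^3).$$
The smoothing terms therefore sum to $O(d)$.

Next, $\frac1\kappa D_F(w_s+\kappa\mathbf e_j,w_s)\le4\kappa/b_j$. Also $\sum_s1/b_{y_s}\le d+\chi/\varepsilon$, where $\chi$ indicates that the epoch contains a previously unseen outcome. The weights $\kappa\in\{2,\Lambda\}$ thus contribute at most $8(d\varepsilon+\chi)$ to the stability term. This sums to $O(d)$ over the epochs. The weight $\kappa=1$ contributes at most $\sum_sD_F(x_s,x_{s-1})$.

Finally, let $x=x_{s-1}$ and $w=x+Z$, so that $w_j\ge b_j/2\ge\varepsilon/2$. Item 3 of Proposition 1 gives the bound $2/b_j$ and the case $m=0$. For $m\ge1$, use
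$$\mathbb E\frac1{w_j}=\frac1{x_j}+\mathbb E\frac{Z_j^2}{x_j^2w_j}\le\frac1m+\frac1{m^2},\qquad\mathbb E\frac1{|w|}\ge\frac1{|x|}\ge\frac1t.\qquad\square$$

Dropping the gains and summing (5) gives our first bound.

**Proposition 3.** *For every mixable loss, $\mathcal R_T(\mathcal A^\star,\ell)\le(d-1)c\log T+O\big(cd\log(d\log T)\big)$.*

The forecaster is also U-calibrated in the original sense. Let $0\le\ell\le1$, with no curvature assumption. Then $\Psi$ is $1$-Lipschitz in $\|\cdot\|_1$, so each smoothing term is $O(\sqrt{dT})$. By (3), $\partial_{jj}F\le2/\sigma_j$, so each stability term is at most $\mathbb E[\kappa]\sum_s1/\sigma_{y_s}=O(L^2\sqrt{dT}+L^4)$. The regret is thus $O(\bar L^3\sqrt{dT}+\bar L^5)$.

### 5.2 Uniformly strict losses

**Theorem 1.** *For every uniformly strict loss, every $T\ge3$ and every $\eta\in(0,1]$,*
$$\mathcal R_T(\mathcal A^\star,\ell)\le c\log T+O\Big(cd\Big[\eta d\log T+\log\frac{d\log T}{\delta_\ell(\eta)}\Big]\Big).$$
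*In particular, $\limsup_T\mathcal R_T(\mathcal A^\star,\ell)/\log T\le c(\ell)$.*

The next lemma, proved in Section 7, uses the gain to remove the factor $d-1$.

**Lemma 3.** *Let $c=1$ and fix an epoch. Let $\eta\in[1/L,1]$, $0<\delta\le\delta_\ell(\eta)$ and $\mathcal H=\{j:N_j\ge L^{48}/\delta\}$. Then*
$$\sum_{s:\,y_s\in\mathcal H}D_F(x_s,x_{s-1})-\Gamma\le\sum_{s=1}^n\frac1{|x_s|}+O(\eta d).$$

*Proof of Theorem 1.* Start from Lemma 2. In each epoch, apply Lemma 3 with $\delta=\delta_\ell(\eta)$ and with $\max\{\eta,1/L\}$ in place of $\eta$. In round $t$ we have $|x_s|\ge t$, so the main terms sum to at most $1+\log T$. The error terms sum to $O(\eta d\bar L+d\log\bar L)$.

In a round not covered by Lemma 3, the outcome has occurred fewer than $2\bar L^{48}/\delta$ times before. By (5), all such rounds together contribute $O(d\log(\bar L/\delta))$. This proves the bound. For the last claim, let $T\to\infty$ and then $\eta\to0$. $\square$

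### 5.3 The matching lower bound

**Theorem 2.** *Every proper loss satisfies $\liminf_TV_T(\ell)/\log T\ge c(\ell)$, including when $c(\ell)=\infty$. If $\psi$ is $C^3$ near an interior point where $\sum_ja_j=c$, then $V_T(\ell)\ge c\log T-O_\ell(\log\log T)$.*

The proof is in Appendix B. Combining Theorems 1 and 2 with Propositions 1 and 3 gives the main conclusion.

**Corollary 1.** *A proper loss has $V_T(\ell)=O(\log T)$ if and only if it is mixable. In that case*
$$c(\ell)\le\liminf_{T\to\infty}\frac{V_T(\ell)}{\log T}\le\limsup_{T\to\infty}\frac{\mathcal R_T(\mathcal A^\star,\ell)}{\log T}\le(d-1)\,c(\ell).$$
*If in addition $\ell$ is uniformly strict, or if $d=2$, then*
$$V_T(\ell)\sim\mathcal R_T(\mathcal A^\star,\ell)\sim c(\ell)\log T.$$

**Corollary 2.** *For each loss below, both $V_T(\ell)$ and $\mathcal R_T(\mathcal A^\star,\ell)$ equal $c(\ell)\log T+O_\ell(\log\log T)$.*

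| Loss | $c(\ell)$ |
|---|---|
| Unscaled $\alpha$-Tsallis, $\alpha\in[1,2]$ | $\frac\alpha2(d-1)\,d^{1-\alpha}$ |
| Spherical | $(d-1)/(2\sqrt d)$ |

The constants are computed in Appendix A. The endpoints $\alpha=1,2$ recover the two classical rates. The first row also confirms that the coefficient of $\log T$ has order $d^{2-\alpha}$, as Fichtl et al. conjectured.

### 5.4 Losses that are not strictly proper

The factor $d-1$ in Corollary 1 has the optimal order, even for forecasters that know the horizon.

**Theorem 3.** *For each $d\ge2$ there is a family $(\ell_\theta)$ of Lipschitz proper losses, not depending on $T$, with the following properties.*

1. *Every $\theta$ satisfies $\limsup_TV_T(\ell_\theta)/\log T\le6$.*
2. *For every forecaster $\mathcal A$, which may know $T$, some $\theta$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R_T(\mathcal A,\ell_\theta)}{\log T}\ge\frac{\lfloor d/2\rfloor}{100}.$$

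The proof is in Appendix C. Each $\psi_\theta$ is affine on a slice of the simplex whose position is determined by $\theta$. The adversary cycles through bursts while the empirical frequencies approach this slice. A forecaster that knows $\theta$ can either shrink toward the slice or profit from the bursts.

The same family separates $\mathcal A^\star$ from earlier algorithms on strictly proper losses. Write $N_t$ for the counts after round $t$.

**Corollary 3.** *Fix $\beta\ge0$. Suppose that $\mathcal A$ satisfies $\mathbb E\,p_t\propto N_{t-1}+\beta\mathbf 1$ for all $t\ge2$ and all sequences. Then some strictly proper Lipschitz loss has $c(\ell)\le7$ and $\limsup_T\mathcal R_T(\mathcal A,\ell)/\log T\ge\lfloor d/2\rfloor/100$.*

The hypothesis covers FTL, the algorithm of Fichtl et al. with any fixed learning rate, and the forecasters of Dewasurendra (2026) and Frongillo et al. (2026b).

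*Proof.* First consider squared loss $\ell_{\rm sq}$, which is convex in the forecast. By Jensen's inequality and properness, the expected loss in round $t\ge2$ is at least $\Psi(N_{t-1}+\beta\mathbf 1)-\Psi(N_t+\beta\mathbf 1)$. As $\Psi$ is nonincreasing, the regret on every sequence is at least $\Psi(N_1+\beta\mathbf 1)\ge-(1+d\beta)$.

Now take $\ell=\ell_\theta+\ell_{\rm sq}$, with $\theta$ from Theorem 3. On a fixed sequence, regret is additive over proper losses, which gives the lower bound. Theorem 2 gives $c(\ell_\theta)\le6$, and $c(\ell_{\rm sq})\le1$. $\square$

## 6 Calibeating

Suppose that an external forecast $q_t$, taking at most $m$ values, is revealed before round $t$. Its *refinement score* is
$$\mathcal L^{\rm ref}_T=\sum_q\min_p\sum_{t:\,q_t=q}\ell(p,y_t),$$
and its *calibration score* is $\mathcal L^{\rm cal}_T=\sum_t\ell(q_t,y_t)-\mathcal L^{\rm ref}_T$. A procedure *calibeats at rate $\rho$* if, on all sequences,
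$$\sum_t\ell(q_t,y_t)-\mathbb E\sum_t\ell(p_t,y_t)\ge\mathcal L^{\rm cal}_T-\rho.$$
We read this as $\mathbb E\sum_t\ell(p_t,y_t)\le\mathcal L^{\rm ref}_T+\rho$, which is also meaningful when the external loss is infinite. In this form the definition applies equally to forecasts grouped into $m$ bins.

**Theorem 4.** *Run a separate copy of $\mathcal A^\star$ for each forecast value. For every uniformly strict loss, this procedure calibeats at rate*
$$(c(\ell)+o(1))\,m\log(T/m)\qquad\text{as }T/m\to\infty,$$
*uniformly in $m$. No procedure achieves a smaller leading constant, even if it knows $\ell$ and $T$.*

*Proof.* Fix $c'>c(\ell)$. By Theorem 1 there is a constant $C$ such that a copy run for $n$ rounds has regret at most $c'\log(1+n)+C$. By concavity, the regrets of the copies sum to at most $c'm\log(1+T/m)+Cm$.

Now fix $c'<c(\ell)$. For all large $n$, the proof of Theorem 2 gives a distribution on sequences of length $n$ against which every forecaster has expected regret at least $c'\log n$. Split the rounds into $m$ stretches of nearly equal length. Give each stretch its own forecast value and an independent sequence of this kind. $\square$

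## 7 Proof of Lemma 3

The two overweighting factors have different roles. If the gain from $\kappa=2$ is small, then the smoothed curvature is nearly constant on each of a few blocks. If the gain from $\kappa=\Lambda$ is small, then none of these blocks contains a burst of an outcome in which the loss is curved.

The first step rests on the following lemma, which says that the smoothed curvature can only change along moves with positive divergence.

**Lemma 4.** *Let $c=1$ and $b_j\ge1$, and put $h(x)=\frac12b_j\,\partial_{jj}F(x)$. If $x$ and $x'$ lie between $x_0$ and $x_n$ coordinatewise, then*
$$\big(h(x)-h(x')\big)^2\le160L^5\,D_F(x',x).$$

*Proof.* Let $w=x+Z$, $w'=x'+Z$ and $\Delta=\ell(w,j)-\ell(w',j)$. Since $\int(\varphi')^2/\varphi=\pi^2$, equation (3) and Cauchy–Schwarz give
$$\big(h(x)-h(x')\big)^2\le\frac{\pi^2b_j^2}{4\sigma_j^2}\,\mathbb E\Delta^2=\pi^2L^4b_j\,\mathbb E\Delta^2.$$
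By Proposition 1, $|\Delta|\le2\log(3\cdot2^\nu)\le2L$. Put $r=-b_j\Delta/(8L)$, so that $|r|\le b_j/4<w'_j$. The three-point identity for Bregman divergences and Proposition 1 give
$$0\le D_\Psi(w'+r\mathbf e_j,w)=D_\Psi(w'+r\mathbf e_j,w')+D_\Psi(w',w)+r\Delta\le\frac{4r^2}{b_j}+D_\Psi(w',w)+r\Delta.$$
Hence $b_j\Delta^2\le16L\,D_\Psi(w',w)$. Take expectations and use $16\pi^2\le160$. $\square$

*Proof of Lemma 3.* An outcome $j\in\mathcal H$ occurs at most $b_j$ times in the epoch, and each occurrence contributes at most $2/b_j$. So the sum on the left is at most $2d$. The lemma is therefore immediate if $\Gamma\ge2d$. Since $\eta\ge1/L$, it is also immediate if $L$ is below an absolute constant.

We may thus assume that $L$ is large and that $\Gamma\le2L$. Then
$$\sum_IG_2(I)\le4L^6,\qquad G_\Lambda(I)\le2L^{26}\ \text{ for every block }I.\tag{6}$$

Fix $j\in\mathcal H$ and let $h$ be as in Lemma 4. Put $A_j(x)=\mathbb E\,a_j(x+Z)\in[0,1]$. Since $\sum_jA_j\le1$, it suffices to prove
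$$\sum_{s:\,y_s=j}D_F(x_s,x_{s-1})\le\sum_{s=1}^n\frac{A_j(x_s)}{|x_s|}+O(\eta).\tag{7}$$

Throughout the epoch, $b_j\le x_j\le2b_j$. Because $b_j\ge L^{48}$, the noise is relatively small:
$$|Z_j|\le b_j/L^2,\qquad\sum_i|Z_i|\le\sqrt{d\varepsilon|b|}\le|b|/L^2.\tag{8}$$
Now $h(x)=\mathbb E\big[a_j(x+Z)\,b_j/(x_j+Z_j)\big]\in[0,2]$, and therefore
$$A_j(x)=\frac{x_j}{b_j}\,h(x)+O(1/L).\tag{9}$$

**Step 1: a partition with nearly constant curvature.** By (4), $D_F(x_u,x_{u'})\le2G_2(I)$ for each block $I=(u,u']$. Lemma 4 and (6) then give
$$\sum_I\big(h(x_u)-h(x_{u'})\big)^2=O(L^{11}).$$
Call a block *rough* if $|h(x_u)-h(x_{u'})|>L^{-2}$ or $v_j>b_j/L$. There are $O(L^{15})$ blocks of the first kind. There are at most $L$ blocks of the second kind on each level.

Call a block *clean* if neither it nor any of its descendants is rough. The tree has $L$ levels, so $O(L^{16})$ blocks are not clean. The maximal clean blocks and the rough leaves therefore partition the epoch into at most $L^{17}$ pieces.

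Call a piece *thin* if $v_j<b_jL^{-18}$. The thin pieces contribute at most $L^{17}\cdot2L^{-18}=2/L$ to the left side of (7). Every leaf is thin, so all other pieces are clean.

Fix a piece $I=(u,u']$ that is not thin, and write $x=x_{u'}$. Each prefix $(u,s]$ of $I$ is a disjoint union of at most $L$ blocks from the subtree of $I$. Hence $|h(x_s)-h(x)|\le2/L$ for $u\le s\le u'$. Together with (9) and $v_j\le b_j/L$, this gives
$$A_j(x_s)=A_j(x)+O(1/L)\qquad(s\in I).\tag{10}$$

Let $s\in I$ have $y_s=j$. By Taylor's formula,
$$D_F(x_s,x_{s-1})=\frac2{b_j}\int_0^1(1-r)\,h(x_{s-1}+r\mathbf e_j)\,dr.$$
For $r\in[0,1]$, convexity gives $D_F(x_{s-1}+r\mathbf e_j,x_{s-1})\le2/b_j$. By Lemma 4, the value of $h$ in the integral is then within $1/L$ of $h(x_{s-1})$. Using (9) once more,
$$\sum_{s\in I:\,y_s=j}D_F(x_s,x_{s-1})\le\frac{v_j}{x_j}\big(A_j(x)+O(1/L)\big).\tag{11}$$

**Step 2: no bursts where the loss is curved.** We claim that
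$$A_j(x)<2\eta\qquad\text{or}\qquad\frac{|v|}{|x|}\ge(1-3\eta)\frac{v_j}{x_j}.\tag{12}$$
Suppose that both alternatives fail. Let $w=x+Z$ and $w'=w+(\Lambda-1)v$, and let $p=w/|w|$ and $q=w'/|w'|$. Then
$$\frac{q_j}{p_j}=\frac{1+\lambda}{1+\lambda'},\qquad\text{where}\quad\lambda=\frac{(\Lambda-1)v_j}{w_j},\quad\lambda'=\frac{(\Lambda-1)|v|}{|w|}.$$
The piece is not thin and $w_j\le3b_j$, so $\lambda\ge1$. By (8) and the failure of the second alternative,
$$\lambda'\le(1-3\eta)(1+\eta)\lambda\le(1-2\eta)\lambda.$$
It follows that $q_j/p_j-1=(\lambda-\lambda')/(1+\lambda')\ge\eta$.

Since $a_j\le1$ and $A_j(x)\ge2\eta$, the event $a_j(p)\ge\eta$ has probability at least $\eta\ge1/L$. The law of $p$ has a density, so (2) applies almost surely on this event. It gives $D_\Psi(w',w)\ge\delta w'_j\ge\delta b_j/2$. By (4),
$$G_\Lambda(I)\ge\frac1\Lambda\,\mathbb E\,D_\Psi(w',w)\ge\frac{\delta b_j}{2L^{21}}\ge\frac{L^{27}}2.$$
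This contradicts (6), and (12) follows.

**Step 3: summation.** Under either alternative of (12),
$$A_j(x)\frac{v_j}{x_j}\le A_j(x)\frac{|v|}{|x|}+3\eta\frac{v_j}{b_j}.$$
The piece has $|v|$ rounds, and $|x_s|\le|x|$ in each of them. So (10) and (11) give
$$\sum_{s\in I:\,y_s=j}D_F(x_s,x_{s-1})\le\sum_{s\in I}\frac{A_j(x_s)+O(1/L)}{|x_s|}+O(\eta)\frac{v_j}{b_j}.$$
Sum over the pieces. We have $\sum_Iv_j\le b_j$ and $\sum_s1/|x_s|\le n/(|N|+1)\le1$, which proves (7). $\square$

## 8 Discussion

For uniformly strict losses, the goal of Fichtl et al. can be met exactly: one forecaster attains the minimax regret $c(\ell)\log T$ of each loss to first order. Over all losses with logarithmic regret, the best possible asymptotic factor is $\Theta(d)$.

These statements concern a fixed loss as $T$ grows. We have not optimized the powers of $L$. The lower-order term in Theorem 1 carries a large constant and an extra factor $d$, so it dominates at moderate horizons. In particular, we do not settle whether the additive $d$ in the Tsallis bound of Fichtl et al. can be removed. For losses with more than logarithmic regret, the loss-by-loss guarantee of Frongillo et al. (2026b) is stronger than ours.

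Two questions seem natural. The first is the exact minimax constant for a known loss that is not strictly proper. The second is whether a deterministic forecaster can match Theorem 1 on smooth losses.

## Appendix A. Examples

*Proof of Proposition 2.* For a Lipschitz loss, $a_j(p)\le Gp_j$ for some constant $G$. So $c<\infty$, and the hypotheses of (2) force $q_j-p_j\ge\eta^2c/G$. On the compact set of such pairs, $D_\psi$ is continuous and positive. This proves item 1, including its quantitative part.

The hypotheses of (2) also give $q_j-p_j\ge\eta q_j/2$. The Tsallis potential is a sum of convex functions of single coordinates, with second derivatives $\alpha p_i^{\alpha-2}$. Keeping only coordinate $j$,
$$D_\psi(q,p)\ge\tfrac\alpha2q_j^{\alpha-2}(q_j-p_j)^2\ge\tfrac{\eta^2}8\,\alpha q_j^{\alpha-1}\,q_j.$$
The case $\alpha=1$ proves item 2. For item 3, note that $a_j(p)\le\frac\alpha2(p_j^{\alpha-1}+p_j)$. Hence $c<\infty$, and the hypotheses of (2) give $\eta c\le\alpha q_j^{\alpha-1}$. $\square$

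*Proof of Corollary 2.* For Tsallis loss, $\sum_ja_j(p)=\frac\alpha2\sum_j(p_j^{\alpha-1}-p_j^\alpha)$. This function is symmetric and concave, so it is largest at the uniform distribution.

Spherical loss has $\Psi(x)=\|x\|_2-|x|$. Using $\sum_jp_j^3\ge\|p\|_2^4$,
$$\sum_ja_j(p)=\frac{1-\sum_jp_j^3/\|p\|_2^2}{2\|p\|_2}\le\frac{1-\|p\|_2^2}{2\|p\|_2}\le\frac{d-1}{2\sqrt d},$$
with equality at the uniform distribution. This loss is Lipschitz, and
$$D_\psi(q,p)=\tfrac12\|q\|_2\,\big\|q/\|q\|_2-p/\|p\|_2\big\|_2^2=\Omega_d(\|q-p\|^2).$$

In both cases, apply Theorem 2, and apply Theorem 1 with $\eta=1/(d\log T)$. $\square$

## Appendix B. Proof of Theorem 2

**A Bayesian calculation.** Let $\phi$ be convex and continuous on $\Delta_d$, and $C^3$ near an interior point $\theta$. Put
$$a_\phi(\theta)=\tfrac12\operatorname{tr}\big(\nabla^2\phi(\theta)(\operatorname{diag}\theta-\theta\theta^\top)\big).$$
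There is a constant $C$ such that, for all $p\in\Delta_d$ and all real $n\ge1$,
$$J_n(p):=\sum_jp_j\,\phi\Big(p+\frac{\mathbf e_j-p}n\Big)-\phi(p)\ge\frac{a_\phi(\theta)-C\|p-\theta\|_2-C/n}{n^2}.$$
For $p$ near $\theta$ and large $n$, this is Taylor's theorem. In all other cases a large $C$ makes the right side negative, while $J_n\ge0$ by convexity.

Let $m=\log^2T$. Draw $\Theta\sim\operatorname{Dirichlet}(m\theta)$, and then draw $Y_1,Y_2,\dots$ independently from $\Theta$. The conditional law of $Y_{t+1}$ given $Y_1,\dots,Y_t$ is
$$P_t=\frac{m\theta+\sum_{s\le t}\mathbf e_{Y_s}}{m+t}.$$
This is a martingale converging to $\Theta$, and $\mathbb E\|P_t-\theta\|_2^2\le\mathbb E\|\Theta-\theta\|_2^2\le1/m$. Hence
$$\mathbb E\phi(\Theta)-\mathbb E\phi(P_t)=\sum_{s\ge t}\mathbb E\,J_{m+s+1}(P_s)\ge\frac{\big(a_\phi(\theta)-2C/\sqrt m\big)_+}{m+t+1}.$$
Summing over $t$,
$$\sum_{t=0}^{T-1}\big[\mathbb E\phi(\Theta)-\mathbb E\phi(P_t)\big]\ge a_\phi(\theta)\log T-O_{\phi,\theta}(\log\log T).\tag{13}$$

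**The adversary.** Let $U$ be an independent random point with a smooth density, compactly supported in the interior of $\Delta_d$. Fix $\gamma\in[0,1)$ and put $\psi_\gamma(p)=\mathbb E\,\psi((1-\gamma)p+\gamma U)$. In round $t$, output $Y_t$ with probability $1-\gamma$, and otherwise output a fresh sample from $U$.

Given $U$ and all earlier draws of outcomes, the outcome has law $(1-\gamma)P_{t-1}+\gamma U$. By properness, every forecaster has expected loss at least $-\mathbb E\psi_\gamma(P_{t-1})$. The constant forecast $(1-\gamma)\Theta+\gamma U$ has expected loss $-\mathbb E\psi_\gamma(\Theta)$. So the expected regret is at least the left side of (13) with $\phi=\psi_\gamma$. Taking $\gamma=0$ proves the second claim of the theorem.

**Removing smoothness.** For $\gamma>0$, the function $\psi_\gamma$ is a convolution with a smooth density, and so it is smooth. Let $v$ be the supremum of $a_{\psi_\gamma}(\theta)$ over $\gamma\in(0,1)$ and interior $\theta$. We have shown that $\liminf_TV_T/\log T\ge v$. It remains to check that $c(\ell)\le v$ when $v$ is finite.

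In that case the Hessians of the $\psi_\gamma$ are bounded on compact subsets of the interior, uniformly in $\gamma$. Also $\psi_\gamma\to\psi$ uniformly as $\gamma\to0$. So $\psi$ has a locally Lipschitz gradient, and the Hessians converge in the sense of distributions. Passing to the limit gives $\sum_ja_j\le v$ almost everywhere. $\square$

## Appendix C. Proof of Theorem 3

Notation in this appendix is local, norms are Euclidean, and $O(\cdot)$ hides constants that depend only on $d$. Put
$$k=\lfloor d/2\rfloor,\qquad R=4k^2,\qquad\rho=R^{-8},\qquad Q=[-\rho,\rho]^k,\qquad H=\sum_{t\le T}1/t.$$

### C.1 The losses

Outcomes are pairs $y=(i,s)\in[k]\times\{\pm1\}$. If $d$ is odd, the extra outcome duplicates one of these. For $j\in[k]$, define
$$m_j(y)=\mathbf 1\{i=j\},\qquad z_j(y)=s\,\mathbf 1\{i=j\},\qquad g_j(y)=\begin{cases}1/R&i<j,\\1&i=j,\\R^2&i>j.\end{cases}$$
Extend these functions linearly to distributions. Since $g_j$ depends only on $i$, we also write $g_j(\mu)$ for $\mu\in\Delta_k$. We have
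$$\sum_j\mu_j/g_j(\mu)\le2\qquad\text{for all }\mu\in\Delta_k.\tag{14}$$
Indeed, each term is at most $1$. For $j<i$ we have $g_j(\mu)g_i(\mu)\ge R\mu_i\mu_j$, so at most one term exceeds $R^{-1/2}=1/(2k)$.

For $\theta\in Q$, let $z^\theta_j=z_j-\theta_jg_j$. Consider two games:
$$f(\vartheta,y)=\sum_j\big(g_j(y)\vartheta_j^2-2z_j(y)\vartheta_j\big),\qquad\vartheta\in Q,$$
$$f_\theta\big((w,\mu),y\big)=\|w\|^2\big(1+\|\mu-m(y)\|^2\big)-2\langle w,z^\theta(y)\rangle,\qquad(w,\mu)\in\mathbb R^k\times\Delta_k.$$
In the first game, the best response $\vartheta(p)$ to a distribution $p$ has coordinates $z_j(p)/g_j(p)$ clipped to $[-\rho,\rho]$. In the second, a best response is $\mu=m(p)$ and $w_\theta(p)=z^\theta(p)/(2-\|m(p)\|^2)$.

Let $\gamma>0$ be a small constant depending only on $d$. Define $\ell_\theta(p,y)$ as
$$f(\vartheta(p),y)+\gamma f_\theta\big((w_\theta(p),m(p)),y\big)$$
minus the value of this expression at $p=\mathbf e_y$. The loss $\ell_\theta$ is proper and jointly Lipschitz in $(p,\theta)$. Its regret is the regret in the first game plus $\gamma$ times the regret in the second.

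Both bounds use one identity. Given $\tau\ge1$ and points $\vartheta_{t-1}\in Q$, put
$$G_{t,j}=\tau+\sum_{u\le t}g_j(y_u),\qquad\xi_{t,j}=z_j(y_t)-\vartheta_{t-1,j}\,g_j(y_t),\qquad\vartheta^+_{t,j}=\vartheta_{t-1,j}+\frac{\xi_{t,j}}{G_{t,j}}.$$
Expanding the squares shows that, for every $\vartheta$,
$$f(\vartheta_{t-1},y_t)-f(\vartheta,y_t)=\sum_j\Big[G_{t-1,j}(\vartheta_{t-1,j}-\vartheta_j)^2-G_{t,j}(\vartheta^+_{t,j}-\vartheta_j)^2+\frac{\xi_{t,j}^2}{G_{t,j}}\Big].\tag{15}$$

### C.2 A forecaster that knows $\theta$

Such a forecaster may play the two games separately. To see this, let $u$ be the normalized loss vector of any pair of actions. Then $\langle u,q\rangle\ge\ell_\theta(q,q)$ for all $q$. By the minimax theorem, some random forecast has expected loss vector at most $u$ in every coordinate.

Fix a sequence $y_t=(i_t,s_t)$ with empirical distributions $\bar p_t$. Put
$$\mu_t=m(\bar p_t),\qquad W=\sum_{t\le T}\|\mu_t-\mu_T\|^2\le2T,\qquad r=\|\vartheta(\bar p_T)-\theta\|\le1.$$

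**The second game.** Choose $u\in[T]$ with probability $1/(uH)$. Run FTL, and restart it after round $u$. On each of the two intervals, the Be The Leader Lemma (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1) bounds the regret by the sum of the loss differences between consecutive leaders. The loss is Lipschitz in $p$, so this sum is $O(H)$.

Let $w^*=w_\theta(\bar p_T)$. On the first interval, the action $(w^*,\mu_u)$ beats $(w^*,\mu_T)$ by $u\|w^*\|^2\|\mu_u-\mu_T\|^2$. Since $g_j\ge1/R$ and clipping is a contraction, $\|w^*\|\ge r/(2R)$. The expected regret is therefore at most
$$O(H)-\frac{r^2W}{4R^2H}.\tag{16}$$

**The first game.** Start from $\vartheta_0=\theta$, and let $\vartheta_t$ be $\vartheta_t^+$ clipped to $Q$. This is coordinatewise adaptive gradient descent (Bartlett et al., 2007). We have $\xi_{t,j}^2\le2\cdot\mathbf 1\{i_t=j\}+2\rho^2R^4$ and $G_{t,j}\ge(\tau+t)/R$. So by (15), the regret is at most
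$$\tau r^2+H+2\sum_t1/G_{t,i_t}.$$

Let $\phi_j(t)=1/(\tau+t\,g_j(\mu_T))$. Then $|1/G_{t,j}-\phi_j(t)|=O\big(\|\mu_t-\mu_T\|/(\tau+t)\big)$. The partial sums of $\mathbf 1\{i_t=j\}-\mu_{T,j}$ equal $t(\mu_{t,j}-\mu_{T,j})$, and they vanish at $t=T$. Summation by parts, followed by (14) and Cauchy–Schwarz, gives
$$\sum_t\frac1{G_{t,i_t}}\le\sum_t\sum_j\mu_{T,j}\,\phi_j(t)+O\Big(\sum_t\frac{\|\mu_t-\mu_T\|}{\tau+t}\Big)\le2H+O\big(\sqrt{W/\tau}\big).$$
So the regret is at most $5H+\tau r^2+O(\sqrt{W/\tau})$.

The functions $f(\cdot,y)$ are strongly convex and Lipschitz on $Q$, and hence exp-concave. For such losses, exponential weights over $M$ experts has regret $O(\log M)$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). We can therefore compete with all $\tau\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ at cost $O(\log\log T)$.

Take the smallest such $\tau$ that is at least $\min\{T,\sqrt H/r^2\}$. Then $\tau r^2\le2\sqrt H$ and $W/\tau\le2+r^2W/\sqrt H$. By the AM–GM inequality, the regret is at most
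$$5H+\gamma\,\frac{r^2W}{4R^2H}+O(\sqrt H/\gamma).$$
Adding $\gamma$ times (16) gives $V_T(\ell_\theta)\le(5+O(\gamma))H+O(\sqrt H/\gamma)$. For small $\gamma$, this proves item 1.

### C.3 A forecaster that does not know $\theta$

Suppose that item 2 fails for $\mathcal A$. Then $Q$ is covered by the closed sets
$$\Big\{\theta:\ \mathcal R_T(\mathcal A,\ell_\theta)\le\tfrac k{100}\log T\ \text{ for all }T\ge T_0\Big\},\qquad T_0=3,4,\dots\tag{17}$$
By Baire's theorem, one of these sets contains a cube $Q'$ of positive side length. Let $\vartheta_0$ be its center, and let $Q''$ be the concentric cube of half the size.

**The adversary.** We use a deterministic schedule that names an index $\iota_t\in[k]$ in each round. It first names each index once. It then runs one *cycle* for each $n=1,R^3,R^6,\dots$. At the start of cycle $n$, each index has been named $n$ times. For $j=1,\dots,k$ in order, the cycle names $j$ repeatedly until its total reaches $R^3n$.

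Let $\omega=R^{-6}$ and $\nu_t=(1-k\omega)\mathbf e_{\iota_t}+\omega\mathbf 1\in\Delta_k$. Given the past, draw $y_t$ with
$$\Pr\big(y_t=(j,\pm1)\big)=\tfrac12\big(\nu_{t,j}\pm\vartheta_{t-1,j}\,g_j(\nu_t)\big).$$
These are probabilities because $\rho R^2=\omega$. Under this law, $\xi_t$ has mean zero and $\vartheta_{t-1}$ is the best response in the first game.

Call round $t$ *active* if $\vartheta_{t-1}\in Q''$. Set $\vartheta_t=\vartheta_t^+$ in active rounds and $\vartheta_t=\vartheta_{t-1}$ otherwise. The active rounds form an initial segment. Let $\Theta=\vartheta_T$.

The increments of $\vartheta_t$ are $O(1/(\tau+t))$. Their conditional means are $O(1/(\tau+t)^2)$, because $1/G_{t,j}=1/G_{t-1,j}+O(1/(\tau+t)^2)$. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and the forecaster's randomness. For $0\le t\le T$, it follows that
$$\big\|\mathbb E[\Theta-\vartheta_t\mid\mathcal F_t]\big\|=O\Big(\frac1{\tau+t}\Big),\qquad\mathbb E\|\Theta-\vartheta_t\|^2=O\Big(\frac1{\tau+t}\Big).\tag{18}$$
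Fix $\tau$ large enough, independently of $T$, that two things hold. First, no single step leads from $Q''$ out of $Q'$, so every $\vartheta_t$ lies in $Q'$. Second, $\Pr(\Theta\in Q'')\ge7/8$, so with this probability all rounds are active.

**The first game.** In round $t$, the forecaster's expected loss is at least that of $\vartheta_{t-1}$. Compare with the constant action $\Theta$. Inactive rounds contribute zero, and over the active rounds (15) telescopes. The expected regret is therefore at least
$$\mathbb E\sum_{t\text{ active}}\xi_{t,\iota_t}^2/G_{t,\iota_t}.$$

Suppose that round $t$ lies in a cycle $n\ge\tau$ and names $j$ for the $l$-th time. Since $t\le kR^3n$,
$$\mathbb E\,G_{t,j}\le\tau+l+(k-1)R^2n+t\omega kR^2\le l+kR^2n.$$
Consider the three events that the round is active, that $i_t=j$, and that $G_{t,j}\le4(l+kR^2n)$. They fail with probabilities at most $1/8$, $1/8$ and $1/4$. When all three hold, $\xi_{t,j}^2\ge(1-\rho)^2\ge1/2$. So the round contributes at least $1/\big(16(l+kR^2n)\big)$. Moreover,
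$$\sum_{l=n+1}^{R^3n}\frac1{l+kR^2n}\ge\log\frac R{2k}=\tfrac12\log R.$$
Each such cycle thus contributes at least $\frac k{32}\log R$. By time $T$, there are $\log T/(3\log R)-O(1)$ complete cycles. The expected regret is at least $\frac k{96}\log T-C_\tau$, for a constant $C_\tau$ independent of $T$.

**The second game, with parameter $\Theta$.** The best constant action has loss at most zero, since $w=0$ is available. In round $t$, let $w=w_\Theta(p_t)$. We have $z^\Theta(y_t)=\xi_t+O(\|\Theta-\vartheta_{t-1}\|)$. Completing the square shows that the forecaster's loss is at least
$$\|w\|^2-2\langle w,z^\Theta(y_t)\rangle\ge-2\langle w,\xi_t\rangle-O\big(\|\Theta-\vartheta_{t-1}\|^2\big).$$
Write $w=w_{\vartheta_{t-1}}(p_t)+B_t(\Theta-\vartheta_{t-1})$, where the matrix $B_t$ is bounded and determined by $p_t$. The first summand is $\mathcal F_{t-1}$-measurable, so its inner product with $\xi_t$ has mean zero. For the second summand, condition on $\mathcal F_t$ and use (18) together with $\|\vartheta_t-\vartheta_{t-1}\|=O(1/t)$. This gives $|\mathbb E\langle w,\xi_t\rangle|=O(1/t)$.

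The expected regret in the second game is therefore at least $-O(H)$. The constant here does not depend on $\mathcal A$, $Q'$ or $\tau$.

**Conclusion.** The expected regret under $\ell_\Theta$ is at least $\big(\frac k{96}-O(\gamma)\big)\log T-C_\tau$. On the other hand, $\Theta$ lies in $Q'$ and is a function of the outcome sequence, which is independent of the forecaster's randomness. Conditioning on that sequence, (17) bounds the expected regret by $\frac k{100}\log T$ for all $T\ge T_0$. For small $\gamma$ and large $T$, the two bounds contradict each other. $\square$
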